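# LP-based Stabilities and Margins: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Komodakis, Paragios and Tziritas (Theorem 2 of [1]), which expresses the stability of a cluster center as an extreme margin over optimal dual solutions. That theorem cannot be proved at full strength, because it is false as stated: two of its three equalities fail on the four corners of a square. We give a short proof of a corrected theorem. The equality for nonpositive stability is proved in full. For positive stability we compute the largest margin exactly, which gives a necessary and sufficient condition for the other two equalities. We also give a formula that recovers every stability from margins. The only outside tools are LP duality and the attainment of LP optima at vertices.

## 1 Introduction

Center-based clustering describes a data set by a few representative objects, and its main difficulty is choosing them. Komodakis, Paragios and Tziritas [1] base this choice on a linear programming relaxation. They define the *stability* of an object as the extra penalty needed to remove it from all optimal fractional solutions. Their algorithm estimates this number by a *margin*, which is read off a dual solution. Their Theorem 2 supports the estimate by asserting that the most extreme margin of an optimal dual solution equals the stability.

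There are, however, two thresholds to distinguish. As its penalty grows, an object first stops being a full center, and it may stop being a fractional center only later. Stability is the second threshold. We show that positive margins measure the first. The published theorem therefore fails for exactly those objects of positive stability whose thresholds differ, and we prove it in every other case.

The proof rests on one observation. The margin of an object is the change in the sum of its column of the dual matrix when that column is reset to the smallest admissible values that do not undercut the other columns. We call this reset REFILL. It bounds all margins at once. A second operation, SHIFT, changes a single entry and shows that the bounds are attained. Neither complementary slackness nor a limiting argument is needed, and no result of [1] is used.

## 2 Stabilities and the value of the linear program

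Let $\mathcal V$ be a finite set of at least two objects, with arbitrary real distances $d_{pr}$ and penalties $d_{rr}$. The relaxation in [1] is

$$\text{PRIMAL}\equiv\min\ \mathbf d\cdot\mathbf x\qquad\text{s.t.}\quad \sum_r x_{pr}=1,\quad 0\le x_{pr}\le x_{rr}. \tag{1}$$

Fix an object $q$. Let $\text{PRIMAL}_s$ be this program with $d_{qq}$ replaced by $d_{qq}+s$, and let $v(s)$ be its optimal value. The stability of $q$ is

$$S(q)=\inf\{s\in\mathbb R:\ \text{PRIMAL}_s\text{ has no optimal solution with }x_{qq}>0\}. \tag{2}$$

The other threshold is

$$T(q)=\inf\{s>0:\ \text{PRIMAL}_s\text{ has no optimal solution with }x_{qq}=1\}. \tag{3}$$

Write $v_\infty$ for the optimal value of (1) under the extra constraint $x_{qq}=0$, and put $a^+=\max(a,0)$. Both thresholds can be read from the graph of $v$ (all proofs for this section are in the Appendix):

**Lemma 1.**

1. *$S(q)$ is finite. The function $v$ is strictly increasing on $(-\infty,S(q)]$ and equals $v_\infty$ on $[S(q),\infty)$.*
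2. *$T(q)$ is the largest $s\ge0$ with $v(s)\ge v(0)+s$. If $S(q)\ge0$, then $T(q)\le S(q)$.*

### 2.1 Margins and their extreme values

For a matrix $\mathbf h$, let $h_p=\min_r h_{pr}$. The dual program is

$$\text{DUAL}\equiv\max\ D(\mathbf h)=\sum_p h_p\qquad\text{s.t.}\quad\sum_p h_{pr}=\sum_p d_{pr}\ \ \forall r,\qquad h_{pr}\ge d_{pr}\ \ \forall p\ne r. \tag{4}$$

Let $\text{DUAL}_s$ be the same program with the required sum of column $q$ increased by $s$. By LP duality, its optimum is attained and equals $v(s)$.¹

Let $\hat h_p$ be the second smallest entry of row $p$, counted with multiplicity. The margin of [1] is

$$\Delta_q(\mathbf h)=\sum_{p:\,h_{pq}=h_p}(\hat h_p-h_p)-\sum_{p\ne q}\bigl(h_{pq}-\max(h_p,d_{pq})\bigr)-(h_{qq}-h_q). \tag{5}$$

This formula does not involve $d_{qq}$, so it applies unchanged to every $\text{DUAL}_s$. With $\mathcal H$ denoting the set of optimal solutions to DUAL, Theorem 2 of [1] makes three claims:

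$$S(q)\ge0\ \Rightarrow\ S(q)=\sup_{\mathbf h\in\mathcal H}\Delta_q(\mathbf h), \tag{A}$$

$$S(q)\le0\ \Rightarrow\ S(q)=\inf_{\mathbf h\in\mathcal H}\Delta_q(\mathbf h), \tag{B}$$

$$S(q)=\operatorname{sign}(S(q))\cdot\sup_{\mathbf h\in\mathcal H}|\Delta_q(\mathbf h)|. \tag{C}$$

To decide when they hold, we use the row minima outside column $q$:

$$g_p=\min_{r\ne q}h_{pr},\qquad G(\mathbf h)=\sum_p g_p.$$

**The REFILL operation:** This operation rewrites column $q$ so that the row minima become the numbers $g_p$:

$$\text{REFILL:}\qquad h_{qq}\leftarrow g_q,\qquad h_{pq}\leftarrow\max(g_p,d_{pq})\quad\forall p\ne q.$$

It changes the column sum by exactly $\Delta_q(\mathbf h)$, which leads to our key inequality:

**Lemma 2.** *If $\mathbf h$ is feasible for $\text{DUAL}_s$, then*

$$v\bigl(s+\Delta_q(\mathbf h)\bigr)\ \ge\ G(\mathbf h)\ \ge\ D(\mathbf h)+\Delta_q(\mathbf h)^+. \tag{6}$$

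**The SHIFT operation:** This operation turns a solution of $\text{DUAL}_s$ into a solution of DUAL:

$$\text{SHIFT:}\qquad h_{qq}\leftarrow h_{qq}-s.$$

Applied to an optimal solution, it gives the following:

**Lemma 3.** *For each $s\le S(q)$, DUAL has a feasible solution $\mathbf h$ with*

$$D(\mathbf h)\ge v(s)-s^+,\qquad G(\mathbf h)\ge v(s),\qquad\Delta_q(\mathbf h)\ge s,$$

*where the last inequality is an equality if $s=S(q)$.*

These lemmas determine the extreme margins:

**Theorem 4.**

1. *If $S(q)\le0$, then $\Delta_q\le0$ on $\mathcal H$, and $\min_{\mathbf h\in\mathcal H}\Delta_q(\mathbf h)=S(q)$.*
2. *If $S(q)\ge0$, then $\Delta_q\ge0$ on $\mathcal H$, and $\max_{\mathbf h\in\mathcal H}\Delta_q(\mathbf h)=T(q)\le S(q)$.*
3. *In all cases, $S(q)=\min\{\Delta_q(\mathbf h):\mathbf h\text{ maximizes }G\text{ over the feasible set of DUAL}\}$.*

So (A) can be repaired in two ways. Part 2 keeps the optimal dual solutions and changes the threshold. Part 3 keeps the stability and takes the least margin after leaving column $q$ out of the dual objective. The original claims are also settled:

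**Corollary 5.** *If $S(q)\le0$, then (A), (B) and (C) hold. If $S(q)>0$, then each of (A) and (C) holds if and only if $\text{PRIMAL}_s$ has an optimal solution with $x_{qq}=1$ for every $0<s<S(q)$. In particular, they hold if all these programs have integral optimal solutions.*

Parts 1 and 2 also contain Lemma 1 of [1]: on $\mathcal H$, a positive margin is a lower bound on $S(q)$, and a negative margin is an upper bound. All these results remain valid when a set of other objects has already been fixed as centers, as happens in the algorithm of [1].²

## 3 Related work

Stabilities, margins and the form (4) of the dual are due to Komodakis, Paragios and Tziritas [1], whose proofs are in a supplement [2]. That supplement already varies the penalty of $q$ in both programs, and we claim no novelty for this device. Only its opening was available to us, so we do not compare the arguments step by step or locate the faulty step. Our counterexample depends only on the definitions in [1]. We know of no earlier correction or alternative proof.

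Lemma 1 is standard parametric linear programming; see Adler and Monteiro [3] for the general relation between breakpoints and optimal sets. Nowozin and Jegelka [4] study the stability of clustering relaxations under more general cost perturbations. Setting dual entries to their smallest admissible values is the idea behind the condensed facility location dual used by Erlenkotter [5]. REFILL applies it to the numbers $g_p$. The proof of Lemma 2 shows that a feasible solution of DUAL has margin

$$\Delta_q(\mathbf h)=g_q-d_{qq}+\sum_{p\ne q}(g_p-d_{pq})^+,$$

which has the same form as the sum of self-responsibility and self-availability in affinity propagation [6].

## 4 Counterexamples

We first refute (A) and (C) directly, without using Lemmas 1–3 or Theorem 4. Let $\mathcal V=\mathbb Z/4\mathbb Z$ label the corners of a unit square in cyclic order, with the $\ell_1$ metric. Give every object the penalty 2, and take $q=0$. Consider the matrices

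$$\mathbf d=\begin{pmatrix}2&1&2&1\\1&2&1&2\\2&1&2&1\\1&2&1&2\end{pmatrix},\qquad
\mathbf h^s=\begin{pmatrix}a&a&2&a\\a&a&a&2\\2&b&b&b\\a&2&a&a\end{pmatrix},\qquad a=\frac{4+s}3,\quad b=\frac{4-2s}3.$$

The following three solutions are feasible for (1):

| Solution | Nonzero entries | $x_{00}$ | Cost in $\text{PRIMAL}_s$ |
|---|---|---|---|
| I | $x_{p0}=1$ for all $p$ | $1$ | $6+s$ |
| II | $x_{pr}=1/3$ for $r\ne p+2$ | $1/3$ | $(16+s)/3$ |
| III | $x_{01},x_{03},x_{11},x_{12},x_{21},x_{22},x_{32},x_{33}$, all equal to $1/2$ | $0$ | $11/2$ |

**The stability is $1/2$.** For $-1\le s\le1/2$, we have $a,b\in[1,2]$, and the column sums of $\mathbf h^s$ are $6+s,6,6,6$. Thus $\mathbf h^s$ is feasible for $\text{DUAL}_s$, with value $3a+b=(16+s)/3$. Solution II is therefore optimal throughout this interval.

At $s=-1$, solution I is also optimal. It stays optimal for $s<-1$, because it has the largest possible $x_{00}$. For $s>1/2$, a solution with $x_{00}>0$ costs strictly more than it did at $s=1/2$, hence more than $v(1/2)=11/2$. Solution III then beats it. So an optimal solution with $x_{00}>0$ exists exactly when $s\le1/2$, and $S(0)=1/2$.

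**The only optimal margin is $0$.** The entries of any feasible solution of DUAL sum to 24, so

$$3D(\mathbf h)\le\sum_p\sum_{r\ne p+2}h_{pr}=24-\sum_p h_{p,p+2}\le16.$$

An optimal solution has $D(\mathbf h)=16/3$, so both inequalities are tight. Hence $h_{p,p+2}=2$, and the other three entries of row $p$ equal $h_p$. The constraint on column $p+2$ now reads $(16/3-h_p)+2=6$, giving $h_p=4/3$. Thus $\mathcal H=\{\mathbf h^0\}$.

Every term of (5) vanishes at $\mathbf h^0$. Therefore

$$\sup_{\mathbf h\in\mathcal H}\Delta_0(\mathbf h)=\sup_{\mathbf h\in\mathcal H}|\Delta_0(\mathbf h)|=0\ne\tfrac12=S(0),$$

and both (A) and (C) are false. The convention on ties is not the cause. If $\hat h_p$ meant the second smallest *distinct* value, the margin would be $3(2-4/3)=2$, which again differs from $1/2$.

**The failure is not special to this instance.** Suppose PRIMAL has a unique optimal solution, and that it has $0<x_{qq}<1$. Then $v(0)<v_\infty$, and $v(s)\le v(0)+sx_{qq}<v(0)+s$ for all $s>0$. Lemma 1 gives $T(q)=0<S(q)$, so (A) and (C) fail by Theorem 4.

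Nor is it enough for the unperturbed program to have an integral optimum. Lower $d_{00}$ to $1/2$ in the square. Solution I is then optimal, yet the values computed above give $T(0)=1/2$ and $S(0)=2$.

## 5 Conclusions

Margins of optimal dual solutions recover nonpositive stabilities exactly. For an object of positive stability, they measure how much extra penalty it can bear while remaining a full center, which may be strictly less than its stability. Both facts follow from inequality (6) and a change of one matrix entry. The correction concerns what the margins in [1] estimate. It does not affect Theorems 3 and 4 of that paper, on dual ascent and primal descent, whose statements do not involve stabilities.

## Appendix: Proofs

Throughout, write $S=S(q)$, $T=T(q)$ and $\Delta=\Delta_q$.

**Proof of Lemma 1.** The value $v(s)$ is the minimum of $\mathbf d\cdot\mathbf x+sx_{qq}$ over the finitely many vertices of the feasible polytope. Vertices with $x_{qq}=0$ and with $x_{qq}>0$ both exist: make every other object a center, and assign $q$ either to one of them or to itself.

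The first kind contributes the constant $v_\infty$. The second contributes a minimum $w(s)$ of finitely many lines of positive slope, so $w$ is an increasing bijection of $\mathbb R$. Thus $v=\min(w,v_\infty)$. An optimal solution with $x_{qq}>0$ exists exactly when such an optimal vertex exists, that is, when $w(s)\le v_\infty$. So $w(S)=v_\infty$, which proves part 1.

All slopes are at most 1, so $v(s)-s$ is nonincreasing. It is also continuous and tends to $-\infty$ as $s\to\infty$. Hence $\{s\ge0:v(s)\ge v(0)+s\}$ is an interval $[0,t]$.

Let $s>0$. If $\text{PRIMAL}_s$ has an optimal solution with $x_{qq}=1$, then $v(s)=\mathbf d\cdot\mathbf x+s\ge v(0)+s$, so $s\le t$. Conversely, if $s\le t$, any optimal solution $\mathbf x$ of PRIMAL satisfies

$$v(0)+sx_{qq}\ge v(s)\ge v(0)+s,$$

so it has $x_{qq}=1$ and is optimal for $\text{PRIMAL}_s$. Therefore $T=t$. Finally, if $S\ge0$, then $T\le v(T)-v(0)\le v(S)-v(0)\le S$. ∎

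**Proof of Lemma 2.** If $h_{pq}=h_p$, then $g_p=\hat h_p$; otherwise $g_p=h_p$. So the first sum in (5) equals $\sum_p(g_p-h_p)=G(\mathbf h)-D(\mathbf h)\ge0$. The terms subtracted from it are nonnegative. This gives the second inequality in (6).

For $p\ne q$, either $g_p=h_p$ or $g_p>h_p=h_{pq}\ge d_{pq}$. In both cases, $g_p-h_p+\max(h_p,d_{pq})=\max(g_p,d_{pq})$. Collecting (5) row by row therefore gives

$$\Delta(\mathbf h)=(g_q-h_{qq})+\sum_{p\ne q}\bigl(\max(g_p,d_{pq})-h_{pq}\bigr). \tag{7}$$

The right side is the change that REFILL makes to the sum of column $q$. So REFILL produces a feasible solution of $\text{DUAL}_{s+\Delta(\mathbf h)}$. Its row minima are the $g_p$, so its value is $G(\mathbf h)$. This gives the first inequality. ∎

**Proof of Lemma 3.** Let $\mathbf h'$ be optimal for $\text{DUAL}_s$. By (6),

$$v(s+\Delta(\mathbf h'))\ge G(\mathbf h')\ge v(s)+\Delta(\mathbf h')^+.$$

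Since $v$ is strictly increasing on $(-\infty,s]$, we get $\Delta(\mathbf h')\ge0$. If $s=S$, then $v(s)$ is the maximum of $v$, so $\Delta(\mathbf h')=0$.

Now apply SHIFT to $\mathbf h'$. The result is feasible for DUAL. The numbers $g_p$ are unchanged, $D$ falls by at most $s^+$, and by (7) the margin becomes $\Delta(\mathbf h')+s$. ∎

**Proof of Theorem 4.** By Lemma 2, every $\mathbf h\in\mathcal H$ satisfies

$$v(\Delta(\mathbf h))\ge v(0)+\Delta(\mathbf h)^+. \tag{8}$$

1. If $S\le0$, then $v(0)=v_\infty$, so (8) and Lemma 1 force $S\le\Delta(\mathbf h)\le0$. Lemma 3 with $s=S$ gives a solution of margin $S$. Its value is at least $v(S)=v(0)$, so it lies in $\mathcal H$.

2. If $S\ge0$, then $v(s)<v(0)$ for $s<0$, so (8) and Lemma 1 force $0\le\Delta(\mathbf h)\le T\le S$. Lemma 3 with $s=T$ gives a solution of margin at least $T$. Its value is at least $v(T)-T\ge v(0)$, so it lies in $\mathcal H$.

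3. By (6), every feasible $\mathbf h$ satisfies $G(\mathbf h)\le v(\Delta(\mathbf h))\le v_\infty$. So $G(\mathbf h)=v_\infty$ forces $\Delta(\mathbf h)\ge S$. Lemma 3 with $s=S$ gives a solution with $G(\mathbf h)=v_\infty$ and margin $S$. ∎

**Proof of Corollary 5.** If $S\le0$, part 1 of Theorem 4 gives (B) and (C). Claim (A) is then vacuous unless $S=0$, in which case all margins on $\mathcal H$ vanish and it holds.

If $S>0$, part 2 shows that each of (A) and (C) is equivalent to $T=S$. Since $T\le S$, definition (3) makes this equivalent to the stated condition. For $s<S$ we have $v(s)<v_\infty$, so every optimal solution has $x_{qq}>0$, and an integral one has $x_{qq}=1$. ∎

## Footnotes

¹ Attach multipliers $\alpha_p$ to the equalities in (1), and $\beta_{pr}\ge0$ to the constraints $x_{pr}\le x_{rr}$ for $p\ne r$. Put $h_{pr}=d_{pr}+\beta_{pr}$ for $p\ne r$, and $h_{rr}=d_{rr}-\sum_{p\ne r}\beta_{pr}$. These are exactly the matrices feasible in (4), and the ordinary LP dual maximizes $\sum_p\alpha_p$ subject to $\alpha_p\le h_{pr}$ for all $p,r$.

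² Suppose $x_{rr}=1$ is imposed for all $r\in\mathcal Q$, where $q\notin\mathcal Q$. The rows in $\mathcal Q$ then have constant cost, which we drop, and the constraints $x_{pr}\le x_{rr}$ with $r\in\mathcal Q$ are redundant. So $\beta_{pr}$ disappears whenever $p$ or $r$ lies in $\mathcal Q$, which gives the constraints $h_{pr}=d_{pr}$ of [1] for those pairs. Restrict REFILL and the sums defining $D$, $G$ and $\Delta_q$ to rows $p\notin\mathcal Q$. Neither operation touches a fixed entry, and the proofs are unchanged.

## References

[1] N. Komodakis, N. Paragios, and G. Tziritas, "Clustering via LP-based stabilities," in *NIPS*, 2008.

[2] N. Komodakis, N. Paragios, and G. Tziritas, "Supplemental material for the paper 'Clustering via LP-based Stabilities'," www.csd.uoc.gr/~komod/publications/docs/NIPS09_clustering_supplemental.pdf.

[3] I. Adler and R. D. C. Monteiro, "A geometric view of parametric linear programming," *Algorithmica*, vol. 8, pp. 161–176, 1992.

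[4] S. Nowozin and S. Jegelka, "Solution stability in linear programming relaxations: Graph partitioning and unsupervised learning," in *ICML*, 2009.

[5] D. Erlenkotter, "A dual-based procedure for uncapacitated facility location," *Operations Research*, vol. 26, no. 6, pp. 992–1009, 1978.

[6] B. J. Frey and D. Dueck, "Clustering by passing messages between data points," *Science*, vol. 315, pp. 972–976, 2007.
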